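# Critical Indices for Rényi Divergence Estimation of $s$-Concave Densities with $s>0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hellinger risk of the Rényi divergence estimator of an $s$-concave density on $\mathbb R^d$ when $s>0$. Although these densities are bounded and compactly supported, the estimator misses the minimax rate by a power of $n$ once $s$ is large enough. For $d\le 3$ we find its worst-case risk for every $s>0$, up to a factor $n^{o(1)}$. It attains the minimax exponent if and only if $s\le 5/3$, $s\le 3/2$ and $s\le 2$ in dimensions $1$, $2$ and $3$ respectively. For $d\ge4$ it attains that exponent when $s\le (d+1)/(d-1)$ and misses it when $s>(d+1)/(d-2)$; the range between remains open. Thus least squares ($s=1$) is the last member of the family that attains the minimax exponent in every dimension. The failure occurs at one fixed density, proportional to $(1-|x|)_+^{1/s}$. For $d\le3$ and $s>0$ we also show that the estimator has a nearly parametric rate at all polyhedral densities if and only if $s\le1$.

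## 1. Introduction

### 1.1. Overview

A density $f$ on $\mathbb R^d$ belongs to the class $\mathcal P_s$ of $s$-concave densities if $f^s$ is convex ($s<0$), $\log f$ is concave ($s=0$), or $f^s$ is concave on a convex support ($s>0$). These classes shrink as $s$ grows. Koenker and Mizera (2010) attached to $\mathcal P_s$ a convex program that is dual to maximizing the Rényi entropy of order $1+s$. At $s=0$ it gives the log-concave maximum likelihood estimator (MLE).

Han and Wellner (2016) developed consistency and pointwise limit theory for this estimator with $s<0$. They argued that it is the natural estimator of an $s$-concave density, and that the convexity constraint accounts for nearly all the difficulty of the problem. Their Sections 5.2–5.4 raise three questions:

- Does the estimator have uniform global rates?
- Are minimum contrast estimators rate inefficient for $d\ge4$, where entropy integrals suggest squared Hellinger error $n^{-1/(d-1)}$?
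- Does the estimator adapt to piecewise affine structure?

For likelihood methods much is now known. Put
$$\nu=\min\{4/5,\ 2/(d+1)\}.$$
Up to logarithms, $n^{-\nu}$ is the minimax squared Hellinger risk over $\mathcal P_0$, and the MLE attains it (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). The $s$-concave MLE converges at this rate as well (Doss and Wellner, 2016; Han, 2021). So the suspected inefficiency does not occur for the MLE. Adaptation of the log-concave MLE was proved by Kim, Guntuboyina and Samworth (2018) for $d=1$ and by Feng et al. (2021) for $d=2,3$. We know of no published global rate for the Rényi estimator with $s\ne0$.

Here we ask how far the theory can be carried towards positive $s$. Write $p=1/s$. Given i.i.d. observations with empirical measure $\mathbb P_n$, the estimator is
$$\hat f=\hat\varphi_+^{\,p},\qquad \hat\varphi\in\operatorname*{arg\,max}_{\psi\text{ closed concave}}\Big\{\mathbb P_n\psi-\frac1{1+p}\int\psi_+^{1+p}\Big\}.\tag{1.1}$$
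This is a shape-constrained form of the density power divergence method of Basu et al. (1998), and $s=1$ is least squares. Define
$$\kappa=\frac{2}{\max\{d+3,\,2d\}},\qquad \kappa'=\frac{2}{\max\{d+3,\,2d-1\}},$$
so that $\kappa=\kappa'$ for $d\le3$.

**Theorem 1.1.** *For fixed $d\ge1$ and $s>0$, as $n\to\infty$,*
$$n^{-\min\{\nu,\,(1+1/s)\kappa'\}-o(1)}\ \le\ \sup_{f\in\mathcal P_s}\mathbb E_f\,h^2(\hat f,f)\ \le\ n^{-\min\{\nu,\,(1+1/s)\kappa\}+o(1)}.$$

The minimax exponent over $\mathcal P_s$ is $\nu$ for every $s>0$ (see the end of Section 6.3). The theorem therefore gives the following table.

| Dimension | Minimax exponent attained | Minimax exponent missed |
|---|---|---|
| $1$ | $0<s\le5/3$ | $s>5/3$ |
| $2$ | $0<s\le3/2$ | $s>3/2$ |
| $3$ | $0<s\le2$ | $s>2$ |
| $d\ge4$ | $0<s\le\frac{d+1}{d-1}$ | $s>\frac{d+1}{d-2}$ |

For $d\ge4$ and $s>2d-2$ the risk is of larger order even than $n^{-1/(d-1)}$.

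Rate inefficiency of minimum contrast estimators goes back to Birgé and Massart (1993). The closest example is due to Kur, Gao, Guntuboyina and Sen (2020), for convex least squares regression with $d\ge5$. In both, the cause is the size of the model. The inefficiency here already appears on the line, and the worst-case exponent deteriorates as the model shrinks. Errors made where $f$ is large are carried along the affine directions of $f^s$ to the edge of the support, where $\hat f$ vanishes too early.

Section 2 gives a geometric description of the error of $\hat f$. Upper bounds are derived from it in Section 3, and Section 4 contains the lower bounds. Section 5 discusses the results. Proofs and auxiliary lemmas occupy Sections 6 and 7.

### 1.2. Notation

From now on $s>0$ and $p=1/s$. The true law $P$ has density $f=\varphi^p\mathbf 1_A$, where $A$ is a convex body and $\varphi\ge0$ is concave and upper semicontinuous on $A$. The law with density $\hat f$ is $\hat P$, and $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. We use $|\cdot|$ for both volume and Euclidean length.

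Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d$, $s$ and a parameter $\epsilon$, and $n$ exceeds such a constant. Dilates of boxes and ellipsoids are taken about their centers.

For $(x,a)\in\mathbb R^d\times\mathbb R$ we call $a$ the *height* and put $\pi(x,a)=x$. Let $\mathbb H=\{a\ge0\}$. For a convex body $S\subset\mathbb H$, $u(S)$ is the length of its longest vertical chord and $t(S)$ is its greatest height. Chord length is concave on $\pi S$, so $|S|\asymp u(S)|\pi S|$. For a convex body $D$ and $x\in D$, put $N_D(x)=(D-x)\cap(x-D)$.

## 2. Geometric properties of the estimator

### 2.1. A variational inequality

Let $n>d$ and let $C_n$ be the convex hull of the sample. By Theorems 2.1 and 4.1 of Koenker and Mizera (2010), problem (1.1) almost surely has a polyhedral solution $\hat\varphi$ with domain $C_n$. Strict convexity of $y^{1+p}$ makes $\hat f$ unique. The function $\hat\varphi$ may be negative at some observations.

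The next lemma is the analogue for $s>0$ of the variational characterizations of Dümbgen and Rufibach (2009) and Han and Wellner (2016).

**Lemma 2.1.** *The function $\hat f$ is a density. For every concave $\psi$ that is bounded on $C_n$,*
$$(\mathbb P_n-\hat P)\psi\le0=(\mathbb P_n-\hat P)\hat\varphi.\tag{2.1}$$

### 2.2. Convex sets between the two graphs

The estimator is affine equivariant, so we may normalize $|A|=1$. Then $\max\varphi\asymp1$. Consider the convex bodies
$$K=\{(x,a):x\in A,\ 0\le a\le\varphi(x)\},\qquad \hat K=\{(x,a):0\le a\le\hat\varphi(x)\}.$$
Fix $\epsilon\in(0,1)$ and set
$$q=\max\Big\{2,\frac{d+1}2\Big\},\qquad b=\max\{p-q,\ \epsilon-1\},\qquad \Sigma(S)=u(S)^{q-1}\,|S|\,t(S)^b.$$
Note that $1/\kappa=q+(d-1)/2$.

**Theorem 2.2.** *Suppose $|A|=1$. On an event $\Omega_n$ of probability at least $1-n^{-2}$, we have $\max\hat\varphi\le4\max\varphi$, and*
$$\Sigma(S)\lesssim\eta:=\frac{(\log n)^{2q}}{n}$$
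*for every convex body $S$ whose interior lies in $K\setminus\hat K$ or in $\hat K\setminus K$.*

The only probabilistic input is a bound for $\mathbb P_n-P$ on convex sets, as in Carpenter et al. (2018), Kur, Dagan and Rakhlin (2019) and Han (2021). The main difficulty is that a concave function cannot be raised at one place without possibly changing far away. We confine the change by working at a nearly extremal set $S$.

## 3. Upper bounds for the risk

### 3.1. Uniform rates

**Theorem 3.1.** *For all $d\ge1$, $s>0$ and $\epsilon>0$,*
$$\sup_{f\in\mathcal P_s}\mathbb E_f\,h^2(\hat f,f)\lesssim n^{-\min\{\nu,\,(1+p)\kappa\}+\epsilon}.$$

### 3.2. Adaptation

Call $f$ *polyhedral* if $K$ is a polytope. This means that $A$ is a polytope and $\varphi$ has finitely many affine pieces.

**Theorem 3.2.** *Let $d\le3$, $s>0$ and $\epsilon>0$. For every polyhedral $f\in\mathcal P_s$,*
$$\mathbb E_f\,h^2(\hat f,f)\le C_{f,\epsilon}\,n^{-\min\{1,\,(1+p)/2\}+\epsilon}.$$

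## 4. Lower bounds for the risk

Both results below concern the true mass of the set where the estimator vanishes. They bound the Hellinger loss because $2h^2(\hat f,f)\ge P(\hat f=0)$.

### 4.1. Cones over arbitrary bases

**Theorem 4.1.** *Let $d\ge1$ and $s>0$. Let $A$ be a convex body with $0$ in its interior, let $\|\cdot\|_A$ be its gauge, and let $f\propto(1-\|x\|_A)_+^p$. With probability at least $1/4$,*
$$P(\hat f=0)\gtrsim n^{-(1+p)/2}.$$

Taking $A$ to be a polytope shows that Theorem 3.2 has the correct exponent for $s>1$.

**Corollary 4.2.** *Let $d\le3$ and $s>0$. The risk is at most $n^{-1+o(1)}$ at every polyhedral $f\in\mathcal P_s$ if and only if $s\le1$.*

### 4.2. The round cone

Over a ball, many thin sectors fluctuate separately, and each contains only a small part of the sample. This gives a larger error.

**Theorem 4.3.** *Let $d\ge2$, $s>1$ and $f\propto(1-|x|)_+^p$. With probability tending to one,*
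$$P(\hat f=0)\gtrsim\big(n^{-\kappa'}(\log n)^{-4d}\big)^{1+p}.$$

## 5. Discussion

### 5.1. The role of $s=1$

The following is a heuristic explanation. A small perturbation $v$ of $\varphi$ costs about $\int\varphi^{p-1}v^2$ in (1.1), and about $\int\varphi^{p-2}v^2$ in squared Hellinger distance. If $\varphi$ vanishes linearly at the boundary, the second weight has a power divergence exactly when $s>1$. This is the nonregular range of endpoint estimation (Smith, 1985), where observations near the boundary are highly informative. The criterion (1.1) gives them too little weight.

There is a simple remedy. For $s>1$ we have $\mathcal P_s\subset\mathcal P_1$, so by Theorem 3.1 fitting with index $1$ restores the minimax exponent.

### 5.2. What remains open

For $d\ge4$ and $s>(d+1)/(d-1)$, the two bounds in Theorem 1.1 do not match: one uses $\kappa=1/d$ and the other $\kappa'=1/(d-\frac12)$. We expect the lower bound to be sharp but have not proved this. Our arguments use bounded support, and we make no claim about $s<0$.

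## 6. Proofs

### 6.1. Proofs for Section 2

**Proof of Lemma 2.1.** The right derivative at $\tau=0$ of the criterion along $\hat\varphi+\tau\psi$ is $(\mathbb P_n-\hat P)\psi$. It is nonpositive in every feasible direction. Concave functions, the constants $\pm1$ and the functions $\pm\hat\varphi$ are all feasible. ∎

**Proof of Theorem 2.2.** Let $\Omega_n$ be the event of Lemma 7.4. Suppose $\chi\ge0$ has convex superlevel sets and vanishes outside a convex set $D$. Integration over levels gives, on $\Omega_n$,
$$n|(\mathbb P_n-P)\chi|\lesssim\|\chi\|_\infty(\log n)\,(1+nP(D))^{1-1/q}.\tag{6.1}$$
We will also use that, for $0<\rho\lesssim1$, $m\ge0$ and $L\ge1$,
$$\rho m\lesssim L(1+m)^{1-1/q}\quad\Longrightarrow\quad\rho^qm\lesssim L^q.\tag{6.2}$$

A convex body $S\subset\mathbb H$ and its John ellipsoid $E$ satisfy $E\subset S\subset(d+1)E$, and hence $\Sigma(S)\asymp\Sigma(E)$. The *midplane* of $E$ is the affine function whose graph bisects the vertical chords of $E$.

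*Step 1: overestimation.* Let $D\subset A$ be a convex body, let $r$ be affine and let $0<\rho<1$. We claim that
$$\varphi\le(1-\rho)r\ \text{ and }\ r\le\hat\varphi\ \text{ on }D\quad\Longrightarrow\quad\rho^q\hat P(D)\lesssim\eta_0:=(\log n)^q/n.\tag{6.3}$$
By separation there is an affine $\ell$ with $(1-\rho/2)\ell\ge\varphi$ on $A$ and $(1-\rho/2)\ell\le(1-\rho)r$ on $D$. Put $\chi=(\hat\varphi-\ell)_+$ and $D'=\{\chi>0\}$. The convex set $D'$ contains $D\cap\{\hat f>0\}$, and $f\le(1-\rho/2)^p\hat f$ on $D'$.

Applying (2.1) to $\min(\hat\varphi,\ell)$ gives $\hat P\chi\le\mathbb P_n\chi$. With Lemma 7.1(ii), this yields
$$\rho\|\chi\|_\infty\hat P(D')\lesssim\rho\hat P\chi\lesssim(\hat P-P)\chi\le(\mathbb P_n-P)\chi.$$
Since $P(D')\le\hat P(D')$, the claim follows from (6.1) and (6.2).

If $\max\hat\varphi>4\max\varphi$, take $r=\frac12\max\hat\varphi$, $\rho=\frac12$ and $D=\{\hat\varphi\ge r\}$. Then $\hat P(D)\ge2^{-d-p}$, contradicting (6.3). Thus all heights in $K\cup\hat K$ are bounded by a constant.

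Now let $E$ be an ellipsoid with interior in $\hat K\setminus K$. Apply (6.3) with $r$ its midplane, $D=\frac12\pi E$ and $\rho=u(E)/(4t(E))$. On $D$ we have $r\ge t(E)/4$, so
$$u(E)^q\,|\pi E|\,t(E)^{p-q}\lesssim\eta_0.$$
As $b\ge p-q$, this proves the theorem for $\hat K\setminus K$.

*Step 2: a nearly extremal set.* The supremum $\Sigma^*$ of $\Sigma(S)$ over bodies with interior in $K\setminus\hat K$ is finite, since $|S|\le t(S)$ and $b>-1$. Choose such an ellipsoid $E$ with $\Sigma(E)\gtrsim\Sigma^*$. Let $z$ be its center, $t$ the height of $z$, and $u=u(E)$. Then $t\le t(E)\le2t$.

For the rest of the proof, balls and distances refer to the Euclidean norm $\|\cdot\|$ with unit ball $E-z$. Write $B_R$ for the ball of radius $R$ about $z$. Heights in $B_R$ differ from $t$ by at most $Rt$. We record two facts.

(a) *The proof is complete if $\hat K\setminus K$ contains a ball of radius $\zeta$ inside $B_R$, where $\zeta\le1\le R$ are constants.* Indeed, the center of that ball has height between $t/(1+R/\zeta)$ and $(1+R)t$. Its value of $\Sigma$ is therefore comparable to $\Sigma(E)$, and Step 1 applies.

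(b) *There is a constant $R_1\ge1$ with the following property. If $R\ge R_1$, no convex body $S\subset(K\setminus\hat K)\cap B_R$ of diameter at least $R/3$ contains both a ball of radius $1/8$ and a point of height at least $t/4$.* Such a body would have $u(S)\ge u/8$, $|S|\gtrsim R|E|$ and $t/4\le t(S)\le2Rt$. Since $b\ge\epsilon-1$, this gives $\Sigma(S)\gtrsim R^\epsilon\Sigma^*$, which is impossible for large $R$.

*Step 3: localization.* Let $\hat G=\{(x,a):a\le\hat\varphi(x)\}$, negative heights included. Call a closed half-space *free* if it misses $\hat G$. Every point outside $\hat G$ lies in a free half-space. Applying (b) to $H\cap K\cap B_{R_1}$ shows that
$$H\text{ is free and meets }B_{1/2}\quad\Longrightarrow\quad H\cap K\subset B_{R_1}.\tag{6.4}$$
A free half-space contains the upward ray from each of its points, and $B_{1/2}$ misses $\hat G$. Hence $\varphi\le(1+R_1)t$ on $\pi B_{1/2}$. By concavity, for every constant $R$,
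$$\varphi\lesssim t\quad\text{on }A\cap\pi B_R.\tag{6.5}$$

Let $\tilde G$ be the closed convex hull of $\hat G\cup B_{1/2}$. Put $R_2=3R_1$ and $R_3=17R_1R_2$. We show that, unless (a) applies,
$$\text{every point of }\tilde G\setminus\hat G\text{ with positive height lies in }B_{R_3}.\tag{6.6}$$
If $K\subset B_{R_2}$, this follows from
$$A\times[0,4\max\varphi]\subset K+4(K-K)\subset B_{9R_2}.$$

Otherwise choose $y_0\in K$ with $\|y_0-z\|=R_2$. We first check that the ball $B'=\frac12(B_{1/2}+y_0)$, of radius $1/4$, lies in $\hat K$. Suppose that $w=(z'+y_0)/2$, with $z'\in B_{1/2}$, lies in a free half-space $H$. Since $w\in K\setminus B_{R_1}$, (6.4) gives $z'\notin H$, and so $y_0\in H$. Then $H\cap K\cap B_{R_2}$ contains $y_0$ and half of the ball of radius $1/4$ about $w$. The height of $w$ is at least $t/4$, so this contradicts (b).

It suffices to prove (6.6) for a point $w\notin\hat G$ of positive height on a segment $[z',y]$ with $z'\in B_{1/2}$ and $y\in\hat G$. A free half-space containing $w$ misses $y$, so it contains $[z',w]$. If $w\in K$, then $w\in B_{R_1}$ by (6.4).

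If $w\notin K$, then $w$ lies above the graph of $\varphi$. By concavity so does $y$, and thus $y\in\hat K$. The segment $[z',w]$ leaves $K$ at a point $e\in B_{R_1}$. Let $\xi$ be an outer unit normal to $K$ at $e$. The ball of radius $1/2$ about $z'$ lies in $K$, so $\langle\xi,e-z'\rangle\ge1/2$. Consequently
$$\langle\xi,y-e\rangle\ge\|y-e\|/(4R_1).$$
If $\|y-e\|\le16R_1R_2$, then $w\in[e,y]\subset B_{R_3}$. If not, put $\lambda=8R_1R_2/\|y-e\|<1/2$. The ball $(1-\lambda)B'+\lambda y$ lies in $\hat K\cap B_{R_3}$ and has radius at least $1/8$. On it, $\langle\xi,\cdot-e\rangle\ge2R_2-(R_1+R_2)>0$, so it misses $K$ and (a) applies. We may therefore assume (6.6).

*Step 4: raising the estimate.* The set $\tilde G$ is the hypograph of a concave function $\tilde\varphi\ge\hat\varphi$. Let $\chi=\tilde\varphi_+-\hat\varphi_+$. By (2.1),
$$\mathbb P_n\chi\le\mathbb P_n(\tilde\varphi-\hat\varphi)\le\hat P(\tilde\varphi-\hat\varphi)=\hat P\chi.$$
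Therefore
$$\int\chi\,(f-\hat f)_+\le(P-\mathbb P_n)\chi+\int\chi\,(\hat f-f)_+.$$

By (6.6), $\chi$ is the difference of the chord length functions of $\tilde G\cap\mathbb H\cap B_{R_3}$ and $\hat K\cap B_{R_3}$. Both are at most $R_3u$, and (6.1) applies to each with $D=\pi B_{R_3}$. Put $m=nt^p|\pi E|$. By (6.5), $nP(D)\lesssim m$.

Since $B_{1/2}\subset(K\cap\tilde G)\setminus\hat K$, we have $\chi\ge u/4$ and $f-\hat f\gtrsim ut^{p-1}$ on $\pi B_{1/4}$. Multiplying the last display by $n/u$ gives
$$\frac ut\,m\lesssim(\log n)(1+m)^{1-1/q}+n\int_{\chi>0}(\hat f-f)_+.\tag{6.7}$$

*Step 5: the last term of (6.7).* Let $r_0$ be the midplane of $E$ and put $r=r_0-R_3u$. Define
$$Z=\{(x,a)\in\mathbb H:\ x\in\pi B_{R_3},\ |a-r_0(x)|\le R_3u\}\subset B_{3R_3},$$
$$D_0=\{x\in\pi B_{R_3}:\ 0\le r(x)\le\hat\varphi(x)\},\qquad d\mu=pa^{p-1}\,dx\,da.$$
If $\chi(x)>0$ and $\hat f(x)>f(x)$, then $(x,\hat\varphi(x))\in B_{R_3}$ by (6.6). Splitting the interval $[\varphi(x),\hat\varphi(x)]$ at $r(x)$ gives
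$$\int_{\chi>0}(\hat f-f)_+\le\mu(Z\cap\hat K\setminus K)+\int_{D_0}(r^p-f)_+.\tag{6.8}$$

To bound the integral over $D_0$, fix dyadic numbers $\tau\lesssim t$ and $\rho\le1/2$. Consider the interior points $x$ of $D_0$ with
$$\tau<r(x)\le2\tau,\qquad\rho<1-\varphi(x)/r(x)\le2\rho.$$
The concave function $\varphi-(1-\rho)r$ is negative at $x$, hence on one half of the symmetric body $x+N_{D_0}(x)$. By Lemma 7.1(ii), that half has $\hat P$-measure at least $c\tau^p|N_{D_0}(x)|$. So (6.3) gives $|N_{D_0}(x)|\lesssim\eta_0\rho^{-q}\tau^{-p}$. By Lemma 7.2 and $1/q\le2/(d+1)$, these points contribute at most a constant times
$$\rho\tau^p|D_0|^{1-1/q}(\eta_0\rho^{-q}\tau^{-p})^{1/q}=(\tau^p|D_0|)^{1-1/q}\eta_0^{1/q}.$$
The sum over $\tau$ is geometric. There are $O(\log n)$ values $\rho\ge1/n$, and smaller values together contribute $O(1/n)$. Thus
$$n\int_{D_0}(r^p-f)_+\lesssim(\log n)^2(1+m)^{1-1/q}.$$

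Suppose first that $\mu(Z\cap\hat K\setminus K)\le c_1t^{p-1}|E|$, where $c_1$ is a sufficiently small constant. Since $nt^{p-1}|E|\asymp um/t$, this term is absorbed by the left side of (6.7). Then (6.2) yields $u^q|\pi E|t^{p-q}\lesssim\eta$, so $\Sigma(E)\lesssim\eta$.

Suppose instead that $\mu(Z\cap\hat K\setminus K)>c_1t^{p-1}|E|$. By Lemma 7.1(i), the part of $Z$ below height $\tau t$ has volume $O(\tau|E|)$ for all $\tau\le1$. It therefore has $\mu$-measure $O(\tau^pt^{p-1}|E|)$. Taking $\tau$ to be a small constant shows that $|Z\cap\hat K\setminus K|\gtrsim|E|$.

The $\zeta$-neighborhoods of the boundaries of the convex sets $Z\cap K$ and $Z\cap\hat K$ have volume $O(\zeta|E|)$. For a small constant $\zeta$, some point of $Z\cap\hat K\setminus K$ lies outside both neighborhoods. The ball of radius $\zeta$ about it lies in $Z\cap\hat K\setminus K$, and (a) finishes the proof. ∎

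### 6.2. Proofs for Section 3

**Proof of Theorem 3.1.** We work on $\Omega_n$. Let $(\psi_1,K_1)$ and $(\psi_2,K_2)$ be the pairs $(\varphi,K)$ and $(\hat\varphi_+,\hat K)$, in either order. For dyadic $t$ and $\rho$, put
$$W(t,\rho)=\{x:\ t<\psi_1(x)\le2t,\ \ \rho<1-\psi_2(x)/\psi_1(x)\le2\rho\}.$$
This set contributes at most $C\rho^2t^p|W(t,\rho)|$ to $h^2$. Since $\max\psi_1\ge1$, Lemma 7.1(i) gives $|\{0<\psi_1\le2t\}|\lesssim t$. The sets with $t<1/n$ or $\rho<1/n$ therefore contribute $O(1/n)$ in total. There remain $O(\log^2n)$ pairs $(t,\rho)$.

For $x\in W(t,\rho)$, let $U=\rho t$, $z=(x,\psi_1(x)-U/2)$ and $M=z+N_{K_1}(z)$. The vertical chord of $M$ through $z$ has length $U$, and
$$\pi M=\{x+y:\ x\pm y\in\pi K_1,\ \ \psi_1(x+y)+\psi_1(x-y)\ge2\psi_1(x)-U\}.$$
Since $z\notin K_2$, some half $S$ of $M$ misses $K_2$. It has $u(S)\ge U/2$ and $t(S)\asymp t$. Theorem 2.2 gives
$$|M|\lesssim\eta\,U^{1-q}t^{-b},\qquad|\pi M|\lesssim\eta\,\rho^{-q}t^{-q-b}.\tag{6.9}$$

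Put $c_*=\max\{p,q-1\}$, so that $\eta t^{-q-b}\lesssim n^{2\epsilon-1}t^{-c_*}$. Apply Lemma 7.3 to $\min(\psi_1,4t)/(4t)$ with tolerance $\rho/4$. The truncation does not affect the description of $\pi M$, because $\psi_1(x\pm y)\le2\psi_1(x)\le4t$. Together with $|W(t,\rho)|\lesssim t$, this gives
$$|W(t,\rho)|\lesssim t\min\{1,\Xi^{2/(d+1)}\},\qquad \Xi=n^{2\epsilon-1}\,t^{-c_*-(d+1)/2}\,\rho^{-q-d/2}.$$
The number $\gamma=\min\{\nu,(1+p)\kappa\}$ satisfies
$$\gamma\le\frac2{d+1},\qquad\gamma\Big(q+\frac d2\Big)\le2,\qquad\gamma\Big(c_*+\frac{d+1}2\Big)\le1+p.$$
These all follow from $\gamma\le\nu$, except that the third uses $\gamma\le(1+p)\kappa$ when $c_*=q-1$. Hence
$$\rho^2t^p|W(t,\rho)|\lesssim\rho^2t^{1+p}\,\Xi^\gamma\lesssim n^{-\gamma+2\epsilon}.$$
Sum over $(t,\rho)$, add $n^{-2}$ for the complement of $\Omega_n$, and rescale $\epsilon$. ∎

**Proof of Theorem 3.2.** We keep the same notation and allow constants to depend on $f$. Here $q=2$. We claim that
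$$|W(t,\rho)|\lesssim\eta(\log n)^d\,U^{-2}t^{-b}.$$

Suppose $K_1=K$. The first bound in (6.9) holds, by the same argument, for all $z=(x,\varphi(x)-a)$ with $x\in W(t,\rho)$ and $U/4\le a\le U/2$. These points fill a set of volume $U|W(t,\rho)|/4$. The claim follows from the polytope case of Lemma 7.2 in $\mathbb R^{d+1}$.

Suppose $K_1=\hat K$. For an affine piece $\ell$ of $\varphi$, the convex set $S=\hat K\cap\{\ell(x)\le a\le2t\}$ has interior outside $K$. If $W(t,\rho)\cap\{\varphi=\ell\}$ has volume $w>0$, then $\Sigma(S)\gtrsim U^2wt^b$. Apply Theorem 2.2 and sum over the pieces.

The claim gives
$$\rho^2t^p|W(t,\rho)|\lesssim\min\{t^{1+p},\ n^{2\epsilon-1}t^{\min\{0,\,p-1\}}\}\lesssim n^{-\min\{1,\,(1+p)/2\}+2\epsilon},$$
and we conclude as before. ∎

### 6.3. Proofs for Section 4 and Theorem 1.1

Let $\varphi=c_0(1-\|x\|_A)$. Write $x=R\omega$ with $R=\|x\|_A$ and $\omega\in\partial A$. Under $P$ the two coordinates are independent, and $R$ has density proportional to $R^{d-1}(1-R)^p$.

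The first lemma says that $\hat f$ can shift mass inward along a ray only by shortening its support on that ray.

**Lemma 6.1.** *Suppose that $R\mapsto k(R\omega)$ is nondecreasing and $3$-Lipschitz on $[0,1]$ for each $\omega$, and that the conditional mean $P[k\mid\omega]$ does not depend on $\omega$. Then on $\Omega_n$, simultaneously for all such $k$,*
$$P(\hat f=0)\gtrsim(Pk-\hat Pk)_+^{1+p}.$$

*Proof.* Let $\varrho(\omega)=\sup\{R\ge0:\hat f(R\omega)>0\}$, with $\sup\emptyset=0$. If $\varrho>0$, concavity shows that
$$y\mapsto\hat\varphi_+(y\varrho\omega)/(1-y)$$
is nondecreasing on $(0,1)$. The conditional law of $R/\varrho$ given $\omega$ under $\hat P$ thus has a nondecreasing likelihood ratio with respect to the law of $R$ under $P$. In particular it is stochastically larger. It follows that
$$\hat P[k\mid\omega]\ge P[k(\varrho R\omega)\mid\omega]\ge Pk-3(1-\varrho(\omega)).$$
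On $\Omega_n$, the law of $\omega$ under $\hat P$ is at most a constant times its law under $P$. Hence $Pk-\hat Pk\lesssim\int(1-\varrho)\,dP$. Finally, $P(\hat f=0)\gtrsim\int(1-\varrho)^{1+p}\,dP$, and Jensen's inequality completes the proof. ∎

**Proof of Theorem 4.1.** Take $k(x)=\|x\|_A$. It is convex, so (2.1) gives $Pk-\hat Pk\ge(P-\mathbb P_n)k$. By the central limit theorem, this exceeds $cn^{-1/2}$ with probability at least $1/3$. Apply Lemma 6.1. ∎

Now let $A$ be the unit ball, $d\ge2$ and $p<1$. Put $\delta=n^{-\kappa'}$ and $\theta=\min\{1/2,2/d\}$, so that
$$\delta=\big(n\delta^{(d-1)/2}\big)^{-\theta}.\tag{6.10}$$
We show that (2.1) is nearly an equality at $\psi=\varphi$, and then apply it to a nearby function with more curvature. This comparison, and the use of nearly affine pieces, adapt an idea of Kur, Gao, Guntuboyina and Sen (2020).

**Lemma 6.2.** *The nonnegative variable $\Gamma=(\hat P-\mathbb P_n)\varphi$ satisfies $\mathbb E[\Gamma\mathbf 1_{\Omega_n}]\lesssim\delta^2\log^3n$.*

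*Proof.* Let $v=\hat\varphi_+-\varphi$ on $A$. On $\Omega_n$ both functions are bounded. As $p<1$, we have $v(\hat f-f)\gtrsim v^2$. By (2.1),
$$\Gamma=(\mathbb P_n-\hat P)(\hat\varphi-\varphi)\le(\mathbb P_n-\hat P)v\le(\mathbb P_n-P)v-c\int v^2.\tag{6.11}$$

*The outer shell.* The definitions give $\kappa+1/q>2\kappa'$ for all $d\ge2$. Choose $\tau=n^{-\kappa_0}$ with $\kappa_0<\kappa$ so close to $\kappa$ that $\tau n^{-1/q}\le\delta^2$. Note that $\tau\ge\delta$.

Here $b=\epsilon-1$. A body $S$ with $u(S)\asymp t(S)\asymp\tau$ and $|\pi S|\gtrsim\tau^{(d+1)/2}$ has $\Sigma(S)\gtrsim\tau^{1/\kappa+\epsilon}$. For small $\epsilon$, Theorem 2.2 excludes such bodies from both $K\setminus\hat K$ and $\hat K\setminus K$. This has two consequences.

First, $\hat\varphi>0$ on $\{|x|\le1-\tau\}$. Otherwise $\hat\varphi\le0$ on some cap $\{x\in A:\langle x,\omega\rangle>1-\tau\}$, and the part of $K$ over this cap is an excluded body.

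Second, $\hat\varphi(x)<8c_0\tau$ whenever $x=R\omega$ with $R\ge1-4\tau$. To see this, let $D$ be the set of points $(x+y)/2$ with $|y|\le1-\tau$ and $\langle y,\omega\rangle\ge1-2\tau$. On $D$ we have $\hat\varphi\ge\hat\varphi(x)/2$ and $\varphi\le3c_0\tau$. If $\hat\varphi(x)\ge8c_0\tau$, then $D\times[3c_0\tau,4c_0\tau]$ is an excluded body.

So on the shell $O=\{1-4\tau<|x|\le1\}$, both $\hat\varphi_+$ and $\varphi$ are at most $C\tau$. Their superlevel sets within $O$ are differences of nested convex sets. Lemma 7.4 gives
$$(\mathbb P_n-P)(v\mathbf 1_O)\lesssim\tau n^{-1/q}\log n\le\delta^2\log n.$$

*The interior.* Cut $A\setminus O$ into the ball $\{|x|\le\delta\}$ and $O(\log n)$ shells. The shell with inner radius $R$ has thickness $c\min\{R,1-R\}$, except that the last may be thinner. Cut each shell according to the Voronoi cells of a maximal $c\sqrt{\delta/R}$-separated set of directions. This produces $N\lesssim\delta^{-(d-1)/2}\log n$ pieces $Q_j$.

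Enclose each piece in a box $T_j$ with radial side of order $c\min\{R,1-R\}$ and other sides of order $c\sqrt{R\delta}$. For the central ball use a cube of side $2\delta$. If $c$ is small, the doubles $2T_j$ lie in $\{|x|\le1-\tau\}$ and have bounded overlap. On $2T_j$, the function $\varphi$ is within $C\delta$ of an affine function $\ell_j$.

On $2T_j$ we can write $v$ as the difference of the concave functions $\hat\varphi-\ell_j$ and $\varphi-\ell_j$. Put $a_j^2=|T_j|^{-1}\int_{2T_j}v^2$. A concave function is bounded on $\frac32T_j$ by a constant times its mean absolute value on $2T_j$. So both functions are at most $C(a_j+\delta)$ in absolute value on $\frac32T_j$.

Let $Z_j$ be the supremum in Lemma 7.5 for $(Q_j,T_j)$. By the Cauchy–Schwarz inequality and bounded overlap,
$$(\mathbb P_n-P)(v\mathbf 1_{A\setminus O})\lesssim\sum_jZ_j(a_j+\delta)\lesssim\Big(\sum_j\frac{Z_j^2}{|T_j|}\Big)^{1/2}\Big(\int v^2+\delta^2\Big)^{1/2}.$$
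Substitution in (6.11) gives $\Gamma\lesssim\delta^2\log n+\sum_jZ_j^2/|T_j|$. By Lemma 7.5, Hölder's inequality and (6.10),
$$\mathbb E\sum_j\frac{Z_j^2}{|T_j|}\lesssim\log^2n\Big(n^{-2\theta}\sum_j|T_j|^{1-2\theta}+\frac Nn\Big)\lesssim\Big(\frac Nn\Big)^{2\theta}\log^2n\lesssim\delta^2\log^3n.\qquad∎$$

**Proof of Theorem 4.3.** Set $\Lambda=(\log n)^{4d}$, $w=\sqrt{\delta\Lambda}$ and $m=nw^{d-1}$. Let $\lambda=1/3$ if $d\le4$, and $\lambda=m^{-1/d}$ if $d\ge5$.

In the annulus $\{1/3\le R\le2/3\}$ choose $J\asymp\lambda^{-d}w^{1-d}$ disjoint cells. Each is the product of a radial interval of length $\lambda$ and a spherical cap of radius $\lambda w$. Note that $J\lesssim n$. On the $j$th cell take a smooth, compactly supported function
$$k_j(R\omega)=\lambda^2\beta_j(R)\,g_j(\omega),\qquad\int\beta_j(R)R^{d-1}(1-R)^p\,dR=0.$$
Take $g_j$ to be a rescaled bump and $\beta_j$ a weighted difference of two rescaled bumps. Then their derivatives of order $i\le2$ are $O((\lambda w)^{-i})$ and $O(\lambda^{-i})$ respectively, and $Pk_j^2\asymp\lambda^4/J$. Define
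$$k(x)=|x|^2-c_2\sum_j\operatorname{sign}(\mathbb P_nk_j)\,k_j(x).$$
For small $c_2$, this function satisfies the assumptions of Lemma 6.1.

For small $c_2$ the function $|x|+w^2k(x)$ is also convex. Indeed, split a vector $y$ into radial and tangential parts $y_\parallel$ and $y_\perp$. On the annulus, the Hessian form of $|x|+w^2|x|^2$ is at least $|y_\perp|^2+2w^2|y|^2$. That of $w^2k_j$ is at most $C(|y_\perp|^2+w^2|y_\parallel|^2)$ in absolute value.

By (2.1), it follows that $(\hat P-\mathbb P_n)k\le\Gamma/(c_0w^2)$. With $Y=\sum_j|\mathbb P_nk_j|$, we obtain
$$Pk-\hat Pk\ge(P-\mathbb P_n)|x|^2+c_2Y-\frac{\Gamma}{c_0w^2}.\tag{6.12}$$

The centered sum $n\mathbb P_nk_j/\lambda^2$ has second moment of order $n/J\gtrsim1$ and fourth moment $O((n/J)^2)$. By Hölder's inequality its first absolute moment is at least $c\sqrt{n/J}$. Using (6.10) and $\theta\le2/d$, we get
$$\mathbb EY\gtrsim\lambda^2\sqrt{J/n}\asymp m^{-\theta}=\delta\Lambda^{-\theta(d-1)/2}\ge(\delta/\Lambda)\log^4n.$$

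Changing one observation changes $Y$ by $O(1/n)$, so $\operatorname{Var}Y\lesssim1/n$. Thus $Y-\mathbb EY$ and the first term of (6.12) are both $O_P(n^{-1/2})=o_P(\delta/\Lambda)$. By Lemma 6.2, $\Gamma/w^2=O_P((\delta/\Lambda)\log^3n)$. So (6.12) exceeds $\delta/\Lambda$ with probability tending to one. Lemma 6.1 completes the proof. ∎

**Proof of Theorem 1.1.** The upper bound is Theorem 3.1.

Every estimator has worst-case risk at least $cn^{-\nu}$ over $\mathcal P_s$. For $d\ge2$ this already holds for uniform densities on convex bodies (Kur, Dagan and Rakhlin, 2019, Theorem 1), and these belong to $\mathcal P_s$. For $d=1$ we use the standard construction. Start from the density proportional to $(1-x^2)_+^p$. Add on $[-\frac12,\frac12]$ about $n^{1/5}$ disjoint smooth bumps of integral zero, width $n^{-1/5}$ and height $cn^{-2/5}$, with arbitrary signs. For small $c$ the perturbation is small in $C^2$, so all the resulting densities are $s$-concave. Changing one sign gives squared Hellinger distance of order $c^2/n$, and Assouad's lemma gives the bound $n^{-4/5}$. Since $\mathcal P_s\subset\mathcal P_0$, the minimax exponent is exactly $\nu$.

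If $s\le1$, then $(1+p)\kappa'\ge\nu$ and the lower bound is proved. If $s>1$, its other term comes from Theorem 4.1 when $d=1$ and from Theorem 4.3 when $d\ge2$. ∎

## 7. Appendix

### 7.1. Auxiliary convex geometry

**Lemma 7.1.** *Let $\psi_1,\psi_2\ge0$ be bounded concave functions, not identically zero, on a bounded convex set $D\subset\mathbb R^k$.*

*(i) $|\{\psi_1\le\tau\sup\psi_1\}|\le k\tau|D|$ for $0<\tau\le1$.*

*(ii) There is a subset of $D$ of volume $3^{-k}|D|$ on which $\psi_i\ge\frac14\sup\psi_i$ for both $i=1,2$.*

*Proof.* For (i), contract $D$ by a factor just below $1-\tau$ towards a near maximizer of $\psi_1$. For (ii), use $\frac13(D+x_1+x_2)$, where $x_i$ nearly maximizes $\psi_i$. ∎

In particular, $P(D)\asymp|D|\sup_Df$ for convex $D\subset A$.

The next lemma is the classical estimate for the volume of the wet part, stated in terms of Macbeath regions. See Bárány and Larman (1988) and Bárány (2008).

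**Lemma 7.2.** *For a convex body $D\subset\mathbb R^k$ and $w>0$,*
$$|\{x\in D:\ |N_D(x)|\le w|D|\}|\le C_k\,w^{2/(k+1)}|D|.$$
*If $D$ is a polytope and $w\le1/2$, the left side is at most $C_D\,w\log^{k-1}(1/w)$.*

We need a version for concave functions. Its proof uses the covering method of Ewald, Larman and Rogers (1970).

**Lemma 7.3.** *Let $D\subset\mathbb R^d$ be a convex body with $|D|\le1$, let $\psi:D\to[0,1]$ be concave, and let $0<\rho\le1$. Put*
$$V(x)=|\{y:\ x\pm y\in D,\ \ \psi(x+y)+\psi(x-y)\ge2\psi(x)-\rho\}|.$$
*Then $|\{x\in D:V(x)\le w\rho^{d/2}\}|\lesssim w^{2/(d+1)}$ for all $w>0$.*

*Proof.* Write $N=N_D$. By convexity,
$$y\in x+\tfrac15N(x)\quad\Longrightarrow\quad\tfrac45N(x)\subset N(y)\subset\tfrac65N(x).\tag{7.1}$$
Lemma 7.2 accounts for the points with $|N(x)|\le C_0w$, where $C_0$ is a large constant.

For $w'=2^jC_0w$ with $j\ge0$, let $D'=\{x:w'<|N(x)|\le2w'\}$. Choose a maximal family of points $x_i\in D'$ such that the sets $x_i+\frac15N(x_i)$ are disjoint. By (7.1), the sets $x_i+\frac12N(x_i)$ cover $D'$. By (7.1) and Lemma 7.2, $\sum_i|N(x_i)|\lesssim(w')^{2/(d+1)}$.

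Fix $i$ and take coordinates in which $N(x_i)$ lies between the balls of radii $1$ and $\sqrt d$. Then $\psi$ is $4$-Lipschitz on $x_i+\frac34N(x_i)$. For $\tau\le1/4$ and a coordinate vector $e_l$, consider the nonnegative second difference
$$2\psi(x)-\psi(x+\tau e_l)-\psi(x-\tau e_l).$$
Integration along lines shows that its mean over $x_i+\frac12N(x_i)$ is $O(\tau^2)$. So all $d$ differences are at most $\rho$, except on a fraction $O(\tau^2/\rho)$ of this set.

At the other points, the convex set defining $V(x)$ contains every $\pm\tau e_l$. Hence $V(x)\ge c\tau^dw'$ in the original coordinates. Choose $\tau$ so that $c\tau^dw'=2w\rho^{d/2}$; then $\tau\le1/4$ if $C_0$ is large. The part of $D'$ where $V\le w\rho^{d/2}$ has volume at most
$$C(w')^{2/(d+1)}(w/w')^{2/d}.$$
The sum over $j$ is geometric and gives the result. ∎

### 7.2. Auxiliary empirical process bounds

We use two consequences of the entropy bounds of Bronshtein (1976). Let $Q$ be a law on a fixed cube in $\mathbb R^d$ and let $\mathbb Q_m$ be its empirical measure. If $Q$ has density at most $C$, then
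$$\mathbb E\sup_{D\text{ convex}}|(\mathbb Q_m-Q)(D)|\lesssim m^{-1/q}\log(m+1).\tag{7.2}$$
See Kur, Dagan and Rakhlin (2019, Lemmas 1 and 3) or Han (2021, Theorem 2.3 and Remark 2.4); the case $d=1$ is classical.

Next let $\mathcal L$ be the class of concave functions on the cube that are bounded by $C$ and $C$-Lipschitz. For every $Q$,
$$\mathbb E\sup_{\psi\in\mathcal L}|(\mathbb Q_m-Q)\psi|^2\lesssim m^{-2\theta}\log^2(m+1),\qquad\theta=\min\{1/2,2/d\}.\tag{7.3}$$
This follows from the sup-norm entropy bound $O(\zeta^{-d/2})$ at scale $\zeta$, Dudley's inequality and the bounded differences inequality.

**Lemma 7.4.** *Let $f\in\mathcal P_s$. With probability at least $1-n^{-2}$, every convex set $D$ satisfies*
$$n|(\mathbb P_n-P)(D)|\lesssim(\log n)(1+nP(D))^{1-1/q}.$$

*Proof.* By affine invariance, assume that $|A|=1$ and that $A$ lies in a ball of constant radius. For an ellipsoid $T$, let $Z_T$ be the supremum of $|(\mathbb P_n-P)(D)|$ over convex $D\subset T$.

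After an affine map, $P(\cdot\mid T)$ has bounded support and bounded density, by John's theorem and Lemma 7.1. Conditioning on the number of observations in $T$ and using (7.2) gives
$$n\mathbb EZ_T\lesssim(\log n)(nP(T))^{1-1/q}+(nP(T))^{1/2}.$$
By the inequality of Bousquet (2002), with probability at least $1-e^{-y}$,
$$nZ_T\le2n\mathbb EZ_T+C\sqrt{ynP(T)}+Cy.$$
Take $y=C\log n$. Then $nZ_T\lesssim(\log n)(1+nP(T))^{1-1/q}$ holds, with the required probability, simultaneously over any fixed family of $n^{O(1)}$ ellipsoids.

If $D\subset A$ is convex and $|D|\ge1/n$, all semi-axes of its John ellipsoid $E$ are at least $c/n$. Rounding centers and matrices gives a fixed family of $n^{O(1)}$ ellipsoids that contains, for each such $E$, some $T$ with $dE\subset T\subset2dE$. By concavity, $\sup_{T\cap A}\varphi\le2d\sup_D\varphi$, so $P(T)\lesssim P(D)$. This proves the bound for $D$. A convex subset of $A$ of smaller volume lies in one of volume $1/n$, and for that set $nP(T)\lesssim1$. ∎

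**Lemma 7.5.** *Suppose $f\le C$. Let $T$ be a box and $Q\subset T$ a measurable set. Let $Z$ be the supremum of $|(\mathbb P_n-P)(\psi\mathbf 1_Q)|$ over concave $\psi:\frac32T\to[-1,1]$. Then*
$$\mathbb EZ^2\lesssim\big(n^{-2\theta}|T|^{2-2\theta}+|T|/n\big)\log^2n.$$

*Proof.* After $T$ is mapped to the unit cube, these functions are uniformly Lipschitz on it. Condition on the number $M$ of observations in $Q$. By (7.3),
$$\mathbb EZ^2\lesssim n^{-2}(\log n)^2\,\mathbb EM^{2-2\theta}+P(Q)/n.$$
Since $1\le2-2\theta\le2$, we have $\mathbb EM^{2-2\theta}\lesssim(nP(Q))^{2-2\theta}+nP(Q)$. Finally, $P(Q)\lesssim|T|$. ∎
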